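# The size of the minimal covering trade-off curve under exact and perturbed weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

An undesirable facility is to be placed in a compact planar region so that its radius of influence is large and the covered part of a population, concentrated at $n$ weighted points, is small. Plastria and Carrizosa showed that the trade-off curve has $O(n^3)$ points for a fixed polygonal region and $O(n^2)$ points for a fixed network. We show that both bounds are attained, the first even by disks which optimise linear utility functions.

We then ask how far the bounds drop when weights in $[0,1]$ receive independent errors, uniform on an interval of length $\sigma\le1$. Up to logarithmic factors, the largest expected size of the curve is $n^{3/2}\sigma^{-1/2}$ for a fixed region with interior points and $\sigma\ge n^{-1/2}$. For a fixed polygonal network it is $\min\{n^2,n/\sigma\}$. For errors of fixed size, the exponents 3 and 2 are thus exactly halved.

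*Keywords:* Undesirable facility location; Minimal covering; Efficient disks; Lower bounds; Smoothed analysis

## 1. Introduction

When an undesirable facility is sited, the radius within which it is deemed harmful and the population that may live within this radius are both open to negotiation. Drezner and Wesolowsky (1994) fixed the radius and minimised the covered population. Plastria and Carrizosa (1999) proposed to compute the whole trade-off curve between the two criteria. They reduced the problem to $O(n^3)$ candidate disks, or $O(n^2)$ on a network, and obtained the curve for a fixed polygonal region in $O(n^3\log n)$ time.

The usefulness of such a curve depends on its length. In their numerical example only 14 of the 120 candidates are efficient. They regard a cubic cost as unavoidable, but give no instance with cubically many efficient disks. Moreover, population figures are estimated or rounded, so an instance which needs precisely tuned weights would tell only part of the story.

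The effect of imprecise data is the subject of *smoothed analysis* (Spielman and Teng, 2004), applied to efficient sets by Beier and Vöcking (2004). Suppose that weights in $[0,1]$ receive independent errors, uniform on an interval of length $\sigma$. Beier et al. (2007) proved that every bicriteria 0–1 problem having total weight as one criterion then has $O(n^2/\sigma)$ efficient solutions in expectation (see also Brunsch and Röglin, 2015). For fixed $\sigma$ the knapsack problem attains this bound. To our knowledge $O(\min\{n^3,n^2/\sigma\})$ is the best bound available for disks, and $O(n^2)$ on a network.

This paper has three aims:

- to show that with exact weights the candidate list cannot be shortened by more than a constant factor in the worst case;
- to construct an example with $\Omega(n^{3/2})$ efficient disks in expectation under uniform errors of any fixed size;
- to prove that this example is the worst one, up to logarithmic factors.

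The table gives the largest possible (expected) size of the curve for a fixed feasible set. Logarithmic factors are omitted in the last two rows.

| Weights | Region with interior points | Polygonal network |
|---|---|---|
| exact, or $\sigma\le n^{-2}$ | $n^3$ | $n^2$ |
| uniform errors, $n^{-1/2}\le\sigma\le1$ | $n^{3/2}\sigma^{-1/2}$ | $n/\sigma$ |
| uniform errors, $\sigma$ fixed | $n^{3/2}$ | $n$ |

For networks we determine the exponent for every $\sigma$. For regions a gap remains when $n^{-2}<\sigma<n^{-1/2}$, although we show that the exponent is below 3 as soon as $\sigma\ge n^{-2+\varepsilon}$.

Section 2 states the model and Section 3 contains the examples. Section 4 derives the geometric facts from which the upper bounds are obtained in Section 5. Section 6 treats other error laws and lists some open questions.

## 2. Problem statement and scope

Let $A\subset\mathbb R^2$ consist of $n\ge3$ points with positive weights $w(a)$, and write $w(R)=\sum_{a\in R}w(a)$. The feasible set $S$ is nonempty and compact. It is called a *network* if it is a finite union of nondegenerate line segments. The disk $(x,r)$ covers
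$$A(x,r)=\{a\in A:\|a-x\|<r\},$$
and its *coverage* is $\operatorname{cov}(x,r)=w(A(x,r))$. A disk with $x\in S$ is *efficient* if no other such disk has at least its radius and at most its coverage, with one inequality strict. Put
$$f(r)=\min_{x\in S}\operatorname{cov}(x,r).$$
We denote by $\nu$ the number of values below $w(A)$ taken by $f$ for $r>0$. This is the number of efficient disks of positive radius, where disks with the same radius and coverage are counted once.

By *perturbed weights* we mean
$$w(a)=\mu(a)+\sigma\xi(a),\qquad \mu(a)\in[0,1],\quad 0<\sigma\le1. \tag{1}$$
The points and the *nominal weights* $\mu(a)$ are chosen first. The $\xi(a)$ are then drawn independently from distributions on $[0,1]$ with densities at most a constant $\phi\ge1$. Uniform errors correspond to $\phi=1$. Constants in our upper bounds depend only on $\phi$ and, for networks, on the number of segments. Constants in the lower bounds may depend on $S$.

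Any set $A(x,r)$, with $x$ feasible or not, is called a *range*. Represent the disk $(x,r)$ by the point $(x,r^2-\|x\|^2)\in\mathbb R^3$, and $a\in A$ by the plane
$$z=\|a\|^2-2\langle a,x\rangle. \tag{2}$$
The disk covers $a$ iff its point lies strictly above this plane. Lowering the point slightly shows that each range corresponds to an open cell of the arrangement of the $n$ planes. Hence there are at most $n^3$ ranges, and $\nu\le n^3$ for every $S$.

For $R\subsetneq A$ let
$$\rho(R)=\max_{x\in S}\ \min_{a\notin R}\|x-a\|,$$
and let $\rho(A)=\infty$. These numbers do not depend on the weights, and
$$f(r)=\min\{w(R):R\subseteq A,\ \rho(R)\ge r\}. \tag{3}$$
In a list $R_1,\dots,R_N$ of ranges, call $i$ a *record* if $w(R_i)<w(R_j)$ for all $j<i$.

**Lemma 1.**

(i) *If a list is sorted by nonincreasing $\rho$ and contains the ranges of all efficient disks, then it has at least $\nu$ records.*

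(ii) *There is an $\varepsilon>0$, independent of the weights, such that moving the points by at most $\varepsilon$ does not decrease $\nu$.*

**Proof.** (i) Let $(x,r)$ be efficient, with coverage $v=f(r)$. The first member of the list having weight at most $v$ is a record. It comes no later than $A(x,r)$, so it has $\rho\ge r$. By (3) its weight is exactly $v$.

(ii) By (3), $f$ is constant on each interval $(\rho',\rho'']$ between consecutive elements of $\{0\}\cup\{\rho(R):R\ne A\}$. Moving the points changes each $\rho(R)$ by at most $\varepsilon$. For small $\varepsilon$ this leaves the family in (3) unchanged at the midpoints of these intervals. □

## 3. Example problems with many efficient disks

The problem is invariant under similarities, so we may translate and scale $S$. It also suffices to use at most $n$ points, since additional points placed far enough away do not affect $f$ on a given bounded interval. Throughout this section $n$ is large.

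### 3.1. Exact weights and linear utility functions

One might hope that few disks remain relevant when the two criteria are combined linearly. The first example shows otherwise. It uses the theorem, attributed to Archimedes, that the squares of the four parts of two perpendicular chords add up to the square of the diameter.

**Theorem 2.** *If $S$ has interior points, there are $n$ weighted points with $\Omega(n^3)$ efficient disks of different radii, each having the following property. For some $\lambda>0$ it minimises $\operatorname{cov}(x,r)-\lambda r$ among the feasible disks not covering all of $A$, and every minimiser has the same radius and coverage.*

**Proof.** Let $S$ lie in the open unit disk and have the origin in its interior. Put $m=\lfloor n/4\rfloor-1$ and take a transcendental $q>1$ close to 1, with $q^m\le2$. On each coordinate half-axis place points at distances $q^i$ from the origin, $0\le i\le m$. Their weights are $q^{2i+2}-q^{2i}$ for $i<m$, and 36 for $i=m$.

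We claim that every feasible disk not covering all of $A$ satisfies
$$\operatorname{cov}(x,r)\ge4r^2-4. \tag{4}$$
Such a disk has $r\le3$, so (4) holds if an outermost point is covered. It also holds if the disk misses the origin, since then $r<1$.

Otherwise let the circle meet the half-axes at distances $\alpha_1,\dots,\alpha_4$. These are $\sqrt{r^2-x_2^2}\pm x_1$ and $\sqrt{r^2-x_1^2}\pm x_2$, so $\sum\alpha_\ell^2=4r^2$. If the first uncovered point of half-axis $\ell$ has index $i_\ell$, the weight covered on that half-axis is $q^{2i_\ell}-1\ge\alpha_\ell^2-1$. Summing gives (4).

Now take indices in $\{0,\dots,m\}$ with $i_1+i_2=i_3+i_4$. By the converse of the intersecting chords theorem, the four corresponding points lie on a circle. Its centre $\frac12(q^{i_1}-q^{i_2},\,q^{i_3}-q^{i_4})$ belongs to $S$ when $q$ is close enough to 1, and its disk gives equality in (4). There are $\Omega(m^3)$ such quadruples. Since $q$ is transcendental, the radius determines the quadruple up to order.

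If $r_0$ is one of these radii, (4) gives
$$\operatorname{cov}(x,r)-8r_0r\ \ge\ 4(r-r_0)^2-4r_0^2-4.$$
This proves the stated property with $\lambda=8r_0$, and efficiency follows from it. □

### 3.2. An example which withstands small errors

Next we make the efficient disks run through the states of a counter. Points on three rays were used by Pinchasi and Rote (2009) to obtain large antichains. Here the spacings and the weights differ from ray to ray.

**Lemma 3.** *Let $d=3$ if $S$ has interior points, and $d=2$ if $S$ is a network. For every $\sigma$ there are points and nominal weights such that $\nu=\Omega(\min\{n^d,n/\sigma\})$ for every outcome of the errors.*

**Proof.** Put $m=\lfloor n/9\rfloor$ and
$$b=\max\bigl\{1,\ \min\{m,\lfloor(4\sigma)^{-1/(d-1)}\rfloor\}\bigr\},\qquad P=mb^{d-1}.$$
Then $P=\Omega(\min\{n^d,n/\sigma\})$. Let $m_\ell=b$ for $\ell<d$, and $m_d=m$. Each integer $s\in[0,P)$ has a unique expansion $s=\sum_{\ell=1}^d i_\ell b^{\ell-1}$ with $0\le i_\ell<m_\ell$.

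Take unit vectors $u_1,\dots,u_d$ with sum zero, parallel to a segment of $S$ if $d=2$. We may assume that $S$ contains all vectors of norm at most $2P$ in their span. For a large $H$, place points $(H+t)u_\ell$ on ray $\ell$ as follows:

- *ordinary* points at $t=ib^{\ell-1}$, for $0\le i\le m_\ell-2$, with nominal weight $\sigma(2b)^{\ell-1}$ if $\ell<d$ and 1 if $\ell=d$;
- a *wall* of $2m$ points of nominal weight 1, with $0\le t-(m_\ell-1)b^{\ell-1}\le\frac18$.

If $b=1$, only ray $d$ has ordinary points. If $b>1$, then $\sigma(2b)^{d-1}\le1$. In both cases the nominal weights are at most 1, and $\mu(a)\le w(a)\le2\mu(a)$.

By induction on $\ell<d$, the ordinary points of rays $1,\dots,\ell$ weigh less than $\sigma(2b)^\ell$ in total. Each ordinary point therefore outweighs all ordinary points of the preceding rays together. Let $c(s)$ be the total weight of the first $i_\ell$ points of ray $\ell$, summed over $\ell$. Then $c(s)$ is strictly increasing in $s$ and is less than $2m$.

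We show that $f(r_s)=c(s)$ for $r_s=H+(s-\frac12)/d$. As $H\to\infty$ we have, uniformly for $x\in S$,
$$\|x-(H+t)u_\ell\|=H+t-\langle x,u_\ell\rangle+o(1). \tag{5}$$
There is an $x\in S$ with $\langle x,u_\ell\rangle=i_\ell b^{\ell-1}-s/d$ for all $\ell$. By (5), the disk $(x,r_s)$ covers exactly the first $i_\ell$ points of ray $\ell$. Thus $f(r_s)\le c(s)$.

Conversely, a feasible disk of radius $r_s$ covers an initial part of the points on each ray. If it covers a whole wall, its coverage is at least $2m$. Otherwise let it cover $j_\ell$ ordinary points of ray $\ell$. That ray has an uncovered point with $t\le j_\ell b^{\ell-1}+\frac18$. Adding (5) for these $d$ points gives
$$s-\tfrac12\le\sum_\ell j_\ell b^{\ell-1}+\tfrac38+o(1).$$
So the integer $\sum j_\ell b^{\ell-1}$ is at least $s$, and the coverage is at least $c(s)$. □

### 3.3. An example which withstands large errors

For fixed $\sigma$, Lemma 3 gives only $\Omega(n)$ efficient disks. In the next example the disk must cover one point of a long arc, but may choose which. For fixed $\sigma$, about $\sqrt n$ points of the arc have errors within $1/\sqrt n$ of the lowest possible value, so that their weights are nearly exact. A second group of points makes the trade-off curve run through these choices $\Omega(n)$ times.

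**Lemma 4.** *Let $S$ have interior points and let the errors be uniform. For every $\sigma$ there are points and nominal weights with $\mathbb E\nu=\Omega(\min\{n^2,n^{3/2}\sigma^{-1/2}\})$.*

**Proof.** Put $m=\lfloor n/4\rfloor$, $\gamma=1/(4m)$ and $B=5m^2$. We may assume that $S$ lies within distance $m-2$ of the origin and contains the disk of radius $cm$ about it, where $c>0$ depends only on the shape of $S$. For a large $H$, take the points
$$a_j=\Bigl(2j,\ H-\frac{j^2}{H}\Bigr),\qquad \mu(a_j)=\frac12+\frac{j+m}{8m}\qquad(-m\le j\le m),$$
$$b_i=\Bigl(-\gamma,\ -H-\frac{iB-\gamma^2/2}{H}\Bigr),\qquad \mu(b_i)=1\qquad\Bigl(0\le i\le\frac{m-1}2\Bigr).$$
Expanding the square roots as $H\to\infty$ gives, uniformly for $x=(x_1,x_2)\in S$,
$$\|x-a_j\|+\|x-b_i\|=2H+\frac{iB+(x_1-j)^2+\gamma x_1+o(1)}{H}. \tag{6}$$
Also $\|x-b_i\|$ increases with $i$. Write $W_i=w(b_0)+\dots+w(b_{i-1})$, so that $W_i+1\le m$. For $|j|\le cm-1$ define $r_{ij}$ by
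$$2r_{ij}=2H+\frac{iB+1+\gamma(j-\frac12)}{H}.$$
We claim that
$$W_i+\min\Bigl\{1,\ \min_{j'\ge j}w(a_{j'})\Bigr\}\ \le\ f(r_{ij})\ \le\ W_i+w(a_j). \tag{7}$$

For the upper bound choose $x=(j,x_2)$ with $\|x-b_i\|=r_{ij}$ and $x_2=O(1/H)$. Then $x\in S$, and by (6) the disk covers exactly $b_0,\dots,b_{i-1}$ and $a_j$.

For the lower bound, let a feasible disk $(x,r_{ij})$ cover exactly the first $i'$ of the points $b_0,b_1,\dots$. If $i'>i$, its coverage is at least $W_i+1$. Otherwise $b_{i'}$ is uncovered, and by (6) every uncovered $a_\ell$ satisfies
$$(x_1-\ell)^2+\gamma x_1\ \ge\ (i-i')B+1+\gamma(j-\tfrac12)-o(1). \tag{8}$$
Note that $\gamma|j-\frac12-x_1|\le\frac12$.

If $i'<i$, then (8) is impossible because $(x_1-\ell)^2\le4m^2$. All the $a_\ell$ are then covered, and they weigh more than $m\ge W_i+1$.

If $i'=i$, let $j'$ be an integer nearest to $x_1$, and put $e=|x_1-j'|\le\frac12$. Inequality (8) fails for $\ell=j'$, so $a_{j'}$ is covered. If a second $a_\ell$ is covered, the coverage is at least $W_i+1$. If not, (8) holds for a neighbour $\ell$ of $j'$ with $|x_1-\ell|=1-e$. Since $(1-e)^2+\gamma x_1\le1+\gamma j'$, it follows that $j'\ge j$. This proves (7).

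Call $j$ *good* if $w(a_j)<1$ and $w(a_j)<w(a_{j'})$ for all $j'>j$. For good $j$, (7) gives $f(r_{ij})=W_i+w(a_j)$. These values are pairwise different, because $W_{i+1}\ge W_i+1$.

Put $\eta=\min\{1,(16m\sigma)^{-1/2}\}$, so that $\sigma\eta\le\frac14$. The index $j$ is good whenever $\xi(a_j)<\eta$ and $\xi(a_{j'})\ge\eta$ for all $j'$ with $j<j'\le j+8m\sigma\eta$. Indeed, the nominal weight of any later point already exceeds $\mu(a_j)+\sigma\eta$. This event has probability at least
$$\eta(1-8m\sigma\eta^2)\ge\eta/2.$$
Summing over the $\Omega(m^2)$ pairs $(i,j)$ gives $\mathbb E\nu=\Omega(m^2\eta)$. □

Using Lemma 4 for regions with $\sigma\ge1/n$, and Lemma 3 in the other cases, we obtain the following.

**Theorem 5.** *Fix $S$ and let the errors in (1) be uniform. For all large $n$ and all $\sigma\in(0,1]$ there are $n$ points and nominal weights such that*

(i) $\mathbb E\nu=\Omega\bigl(\min\{n^3,\ n^{3/2}\sigma^{-1/2}+n/\sigma\}\bigr)$ *if $S$ has interior points;*

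(ii) $\mathbb E\nu=\Omega(\min\{n^2,n/\sigma\})$ *if $S$ is a network.*

## 4. Two properties of ranges

### 4.1. Telling ranges apart

We first attach a few test points to each range. In learning theory, the property in part (i) below is called *non-clashing* (Kuzmin and Warmuth, 2007; Kirkpatrick et al., 2019). Its proof is the familiar support vector argument. Put $h=\lceil3\log_2n\rceil+1$, so that there are fewer than $2^h$ ranges.

**Lemma 6.**

(i) *To each range $R$ one can assign a set $T(R)\subseteq A$ of at most 4 points, such that $T(R)\cup T(R')$ meets $R\triangle R'$ whenever $R\ne R'$.*

(ii) *For each integer $k\ge h$ one can assign sets $U(R)\subseteq A$ of at most $16k$ points, such that whenever $|R\triangle R'|\ge8k$, one of $U(R)$ and $U(R')$ contains at least $k$ points of $R\triangle R'$.*

**Proof.** (i) Let $v(a)=(1,a,\|a\|^2)\in\mathbb R^4$. Since $R$ corresponds to an open cell, the system
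$$\langle u,v(a)\rangle\ge1\quad(a\in R),\qquad \langle u,v(a)\rangle\le-1\quad(a\notin R)$$
is feasible. Let $u_R$ be its unique solution of least norm. By the Kuhn–Tucker conditions and Carathéodory's theorem for cones, some subsystem of at most four constraints has the same least norm solution. Let $T(R)$ consist of the corresponding points.

If $R$ and $R'$ agree on $T(R)\cup T(R')$, each of $u_R,u_{R'}$ satisfies the subsystem of the other. Their norms are then equal, and uniqueness gives $u_R=u_{R'}$. Hence $R=R'$.

(ii) Colour the points independently and uniformly with $4k$ colours. A given set of at least $8k$ points receives at most $2k$ colours with probability at most $2^{4k}2^{-8k}$. There are fewer than $2^{2h}$ pairs of ranges. So some colouring gives more than $2k$ colours to every difference $R\triangle R'$ of size at least $8k$.

Apply (i) within each colour class, and let $U(R)$ be the union of the test sets of the traces of $R$ on the classes. Then $U(R)\cup U(R')$ contains a point of $R\triangle R'$ in every class met by $R\triangle R'$. □

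### 4.2. Counting ranges close to given ones

For a family $\mathcal F$ of ranges and integers $M,D\ge1$, define
$$V(M,D)=\max_{Q_1,\dots,Q_M\in\mathcal F}\ \bigl|\{R\in\mathcal F:\ |R\triangle Q_j|\le D\text{ for some }j\}\bigr|.$$
We bound $V$ by the sampling method of Clarkson and Shor (1989). By Lemma 1(ii) we may assume from now on that the points are in general position.

We use the following theorem of Agarwal and Aronov (1992): any $M$ distinct cells in an arrangement of $n$ planes in $\mathbb R^3$ have $O(M^{2/3}n+n^2)$ facets in total. By Euler's formula the same bound holds for their vertices.

**Lemma 7.** *For the family of all ranges, $V(M,D)=O\bigl(D^2(M^{2/3}n+n^2)\bigr)$.*

**Proof.** Any three of the planes (2) meet in a single point, and no four have a point in common. So every cell has a vertex, and every vertex belongs to eight cells. It suffices to count the vertices $v$ of cells whose range $R$ satisfies $|R\triangle Q_j|\le D$ for some $j$.

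Keep each point of $A$ independently with probability $p=1/(D+1)$. With probability at least $p^3(1-p)^D\ge p^3/3$, the three points defining $v$ are kept and all other points of $R\triangle Q_j$ are dropped. In the arrangement of the kept planes, $v$ is then a vertex of the cell containing the original cell of $Q_j$.

The expected number of vertices of these at most $M$ cells is $O(M^{2/3}pn+p^2n^2)$. Dividing by $p^3/3$ proves the lemma. □

**Lemma 8.** *If $S$ is a segment, there is a family $\mathcal F$ of ranges, independent of the weights, which contains the ranges of all efficient disks and has $V(M,D)=O(D^2(M+n))$.*

**Proof.** Let $S$ lie on the first axis, with coordinate $x$. The planes (2) become lines $z=\|a\|^2-2a_1x$, where $a=(a_1,a_2)$. Call the point of this line with $x=a_1$ its *foot*. By general position, no three lines are concurrent and no foot is a crossing. Call the crossing of the lines of $a$ and $b$ *balanced* if its abscissa lies strictly between $a_1$ and $b_1$.

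An efficient disk centred at a relative interior point $x$ of $S$ has points $a,b\in A$ on its boundary with $a_1<x<b_1$. Otherwise the centre could be moved slightly away from all points of $A$ on the boundary, and the radius increased without covering anything new. We may therefore let $\mathcal F$ consist of the ranges of the balanced crossings, together with the $O(n)$ ranges of disks centred at the ends of $S$.

We claim that $M$ cells of the line arrangement have at most $4M+n$ balanced vertices. Consider the squared radius $z+x^2$ along the boundary of a cell, omitting its leftmost and rightmost vertices.

- On the lower boundary it is a maximum of strictly convex functions $(x-a_1)^2+a_2^2$. A balanced vertex is its minimiser, so there is at most one.
- On the upper boundary it is a minimum of such functions, and a balanced vertex is a strict local maximum. Between two of these lies a local minimum. This is also a local minimum of a function attaining the minimum there, so it is a foot.

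Each foot lies on the upper boundary of only one cell, which proves the claim.

Now sample as in Lemma 7. A balanced crossing whose range is within distance $D$ of some $Q_j$ becomes a vertex of the corresponding cell with probability at least $p^2/3$. By the claim, applied to the sample, there are at most $3p^{-2}(4M+pn)$ such crossings. □

## 5. Upper bounds for perturbed weights

Let $R_1,\dots,R_N$ be any fixed list of distinct ranges, and let $V$ refer to this family. Put
$$X(a)=w(a)/\sigma,\qquad Y_i=\sum_{a\in R_i}X(a),\qquad \underline Y_t=\min_{j\le t}Y_j,\qquad L=\lceil2n/\sigma\rceil.$$
Each $X(a)$ is confined to an interval of length 1 and has density at most $\phi$. Each $Y_i$ lies in $[0,L]$.

Call $i$ a *near-record* if $Y_i\le\underline Y_i+1$. Let $Z_0$ be the number of records and $Z_1$ the number of near-records. We first bound $Z_0$ in terms of $Z_1$, and then $Z_1$ in terms of $V$.

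### 5.1. Checkpoints

Lemma 6 does not say which of two ranges supplies the test point. We therefore need to compare a range with some later members of the list as well as with earlier ones.

Fix a binary search tree on $\{1,\dots,N\}$ with at most $h$ levels. Each index has at most $h$ ancestors, counting itself. In any interval of indices, the one closest to the root is an ancestor of all the others.

**Lemma 9.** *For every outcome and every $\delta>0$, each index $i$ can be given an ancestor $t(i)\ge i$, its checkpoint, such that $\underline Y_{t(i)}>\underline Y_i-\delta$ and at most $h(L/\delta+1)$ different checkpoints are used.*

**Proof.** Split the indices into at most $L/\delta+1$ intervals according to the value of $\lfloor\underline Y_i/\delta\rfloor$. If $e$ is the last index in the interval of $i$, let $t(i)$ be the index of $[i,e]$ closest to the root. It is an ancestor of both $i$ and $e$, so each interval uses at most $h$ checkpoints. □

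### 5.2. From records to near-records

The next proof exposes all weights but one, as is usual in smoothed analysis.

**Lemma 10.** $\mathbb EZ_0=O\bigl(h\sqrt{L\,\mathbb EZ_1}\bigr)$.

**Proof.** For an ancestor $t$ of $i$ and a point $a\in T(R_i)$, put
$$G_{i,t,a}=\min\{Y_j-Y_i:\ j\le t,\ a\in R_i\triangle R_j\},$$
where an empty minimum is $+\infty$.

Suppose that two records $i,i'$ have the same checkpoint $t$. Then both $Y_i$ and $Y_{i'}$ lie in $[\underline Y_t,\underline Y_t+\delta)$. By Lemma 6(i), after exchanging $i$ and $i'$ if necessary, some $a\in T(R_i)$ lies in $R_i\triangle R_{i'}$. For this point $|G_{i,t,a}|<\delta$. So all but at most one of the records at each checkpoint satisfy such an inequality, and
$$Z_0\le h(L/\delta+1)+\bigl|\{(i,t,a):\ i\text{ is a record},\ |G_{i,t,a}|<\delta\}\bigr|. \tag{9}$$

Fix $(i,t,a)$ and all weights except that of $a$. If finite, $G_{i,t,a}$ equals $\pm X(a)$ plus a constant. It therefore lies in $(-\delta,\delta)$ with probability at most $2\phi\delta$. Moreover, if $i$ is a record for some possible value of $X(a)$, then it is a near-record for all of them. Hence
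$$\Pr[i\text{ is a record},\ |G_{i,t,a}|<\delta]\le2\phi\delta\,\Pr[i\text{ is a near-record}].$$
There are at most $4h$ pairs $(t,a)$ for each $i$, so (9) gives
$$\mathbb EZ_0\le h(L/\delta+1)+8\phi h\delta\,\mathbb EZ_1.$$
Since $Z_1\ge1$, we may take $\delta=\sqrt{L/\mathbb EZ_1}$. □

### 5.3. Counting near-records

Two ranges which differ in many points are unlikely to have almost equal weights. We need a version of this fact which holds for many competitors at once, and conditionally on the rare event of being a near-record. We obtain it by a chain argument in the spirit of Erdős (1945).

**Lemma 11.** *For some $k=O(h^5)$ we have $\mathbb EZ_1\le2V\bigl(h(L+1),8k\bigr)+O(1)$.*

**Proof.** Let $k=\lceil C\phi^2h^5\rceil$, with $C$ a large absolute constant, and take the sets $U(R)$ of Lemma 6(ii). Say that $i$ *sees* $j$ if $U(R_i)$ contains at least $k$ points of $R_i\triangle R_j$. For an ancestor $t$ of $i$ put
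$$G_{i,t}=\min\{Y_j-Y_i:\ j\le t,\ i\text{ sees }j\}.$$
Let $E_{i,t}$ be the event that $i$ is a near-record and $|G_{i,t}|<2$. Call $i$ *tied* if some $E_{i,t}$ occurs.

Apply Lemma 9 with $\delta=1$. A near-record with checkpoint $t$ has $Y_i\in[\underline Y_t,\underline Y_t+2)$. Of two untied near-records with the same checkpoint, neither can therefore see the other. By Lemma 6(ii) their ranges differ in fewer than $8k$ points. So there are at most $V(h(L+1),8k)$ untied near-records.

We will show that
$$\Pr[E_{i,t}]\le\frac1{2h}\Pr[i\text{ is a near-record}]+(18h+1)e^{-2h}. \tag{10}$$
Summing over the fewer than $2^h$ indices $i$ and their ancestors then bounds the expected number of tied indices by $\frac12\mathbb EZ_1+O(1)$, which proves the lemma.

*The chain.* Fix $i$ and $t$, and put
$$J=6h,\qquad K=8\sqrt{kh},\qquad \theta=\frac1{2JK}.$$
For $a\in U(R_i)$, split the values of $X(a)$ into three consecutive intervals of probability $\frac13$ each. The middle one has length at least $1/(3\phi)$. If $a\in R_i$, call the lowest interval *favourable* and the highest *unfavourable*. If $a\notin R_i$, exchange these names.

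For each such $a$ draw, independently of everything else, a time $\tau(a)$ and a value $X'(a)$. The time equals each of $1,\dots,J$ with probability $\theta$, and is infinite otherwise. The value has the law of $X(a)$ conditioned to be unfavourable.

For $0\le s\le J$, obtain $X^s$ from $X$ by replacing $X(a)$ with $X'(a)$ whenever $X(a)$ is favourable and $\tau(a)\le s$. A replacement lowers $Y_j-Y_i$ by at least $1/(3\phi)$ if $a\in R_i\triangle R_j$, and leaves it unchanged otherwise. In particular, if $i$ is a near-record for $X^s$, it is one for $X$.

*The laws along the chain are comparable.* Let $g$ and $b$ count the favourable and unfavourable coordinates of a weight vector. The law of $X^s$ has density $(1-s\theta)^g(1+s\theta)^b$ with respect to that of $X$. Where $g-b\le K$, this density is at least
$$(1-s^2\theta^2)^{16k}(1-s\theta)^K\ \ge\ \Bigl(1-\frac{16k}{4K^2}\Bigr)\cdot\frac12\ \ge\ \frac13.$$
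Under the law of $X$, Hoeffding's inequality gives $\Pr[g-b>K]\le e^{-K^2/(32k)}=e^{-2h}$. Therefore
$$\Pr[X^s\in E_{i,t}]\ge\tfrac13\bigl(\Pr[E_{i,t}]-e^{-2h}\bigr). \tag{11}$$

*The chain rarely visits $E_{i,t}$ twice.* If $i$ sees $j$, the number of points of $R_i\triangle R_j$ replaced at step $s$ is binomial, with mean at least
$$\frac{k\theta}3=\frac{\sqrt k}{288\,h^{3/2}}\ge24\phi h$$
for large $C$. By Chernoff's bound this number is at least $12\phi$, except with probability at most $e^{-3h}$.

Thus, outside an event of probability at most $Je^{-2h}$, every difference in the definition of $G_{i,t}$ falls by at least 4 at every step. Then $|G_{i,t}|<2$ holds for at most one $s$. It follows that
$$\sum_{s=1}^J\Pr[X^s\in E_{i,t}]\le\Pr[i\text{ is a near-record}]+J^2e^{-2h}.$$
Together with (11) this gives (10). □

### 5.4. The size of the trade-off curve

**Theorem 12.** *Let the weights be perturbed as in (1), with independent errors of density at most a constant $\phi$. For all points, all nominal weights and all $\sigma\in(0,1]$:*

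(i) $\mathbb E\nu=O\bigl((n^{3/2}\sigma^{-1/2}+n^{4/3}\sigma^{-5/6})\log^7n\bigr)$ *for every compact $S$;*

(ii) $\mathbb E\nu=O\bigl((n/\sigma)\log^7n\bigr)$ *for a fixed network.*

**Proof.** (i) List all ranges by nonincreasing $\rho$, so that $\nu\le Z_0$ by Lemma 1. Lemmas 7 and 11 give $\mathbb EZ_1=O\bigl(h^{11}(L^{2/3}n+n^2)\bigr)$. By Lemma 10,
$$\mathbb EZ_0=O\bigl(h^7(L^{5/6}n^{1/2}+L^{1/2}n)\bigr).$$
Now substitute $L=O(n/\sigma)$.

(ii) Every value of $f$ is a value of the corresponding function for one of the segments, so it suffices to treat a single segment. For the family of Lemma 8, sorted by $\rho$, Lemma 11 gives $\mathbb EZ_1=O(h^{11}L)$. Lemma 10 then gives $\mathbb EZ_0=O(h^7L)$. □

The first term in (i) dominates when $\sigma\ge n^{-1/2}$. Combining Theorems 5 and 12 with the worst-case upper bounds yields the results announced in the introduction.

**Corollary 13.** *Fix $S$, let the errors be uniform, and consider the supremum of $\mathbb E\nu$ over all $n$-point sets and all nominal weights in $[0,1]$.*

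(i) *If $S$ has interior points and $n^{-1/2}\le\sigma\le1$, it equals $n^{3/2}\sigma^{-1/2}$ up to a factor $O(\log^7n)$.*

(ii) *If $S$ has interior points, it is $\Theta(n^3)$ for $\sigma\le n^{-2}$. For fixed $0<\varepsilon\le1$ and $\sigma\ge n^{-2+\varepsilon}$, it is $O(n^{3-5\varepsilon/6}\log^7n)$.*

(iii) *If $S$ is a network, it equals $\min\{n^2,n/\sigma\}$ up to a factor $O(\log^7n)$, for every $\sigma\in(0,1]$.*

In particular, no algorithm which lists the curve can improve on the worst-case time $O(n^3\log n)$ of Plastria and Carrizosa by more than the logarithm. On the other hand, under errors of fixed size, the table from which their method answers minimal covering and largest circle queries has expected length $O(n^{3/2}\log^7n)$.

## 6. Extensions and suggestions for further research

### 6.1. Normal errors

Lemma 4 exploits the abrupt end of the uniform density. For bell-shaped errors the curve is shorter, and its order can be found for all $\sigma$.

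**Theorem 14.** *Let $\Lambda=4\sqrt{\ln n}$, and in (1) let $\xi(a)=\frac12+\zeta(a)/(2\Lambda)$, where the $\zeta(a)$ are independent standard normal variables conditioned on $|\zeta(a)|\le\Lambda$. Then $\mathbb E\nu=O(\min\{n^3,(n/\sigma)\log^3n\})$ for every compact $S$. If $S$ has interior points, this is tight up to the factor $\log^3n$.*

**Proof.** By the standard bound on Mills' ratio, the normal density at $u$ is at most $|u|+1$ times the normal probability of either halfline starting at $u$. The truncation removes probability at most $2n^{-8}$. So at every point of a halfline $I$, the density of $X(a)$ is at most $\kappa(\Pr[X(a)\in I]+n^{-8})$, where $\kappa=O(\log n)$.

Inequality (9) holds for every outcome. Once the other weights are fixed, the values of $X(a)$ which make $i$ a record form a halfline, the whole line or the empty set. Hence
$$\Pr[i\text{ is a record},\ |G_{i,t,a}|<\delta]\le2\delta\kappa\bigl(\Pr[i\text{ is a record}]+n^{-8}\bigr).$$
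Thus $\mathbb EZ_0\le h(L/\delta+1)+8h\delta\kappa(\mathbb EZ_0+1)$. Taking $\delta=1/(16h\kappa)$ gives $\mathbb EZ_0=O(Lh^2\kappa)$. The lower bound is Lemma 3. □

### 6.2. Relative errors

It matters that the errors in (1) have a common scale. The proof of Lemma 3 uses only the inequalities $\mu(a)\le w(a)\le2\mu(a)$. With nominal weights of orders $n^{-2}$, $n^{-1}$ and 1, the curve therefore keeps $\Omega(n^3)$ points even if each weight is multiplied by an arbitrary factor between 1 and 2.

### 6.3. Open questions

For regions with uniform errors and $n^{-2}<\sigma<n^{-1/2}$, Theorems 5 and 12 do not match. The second term of the upper bound comes from Lemma 7, which counts all ranges, including those that cannot be efficient. A planar analogue of Lemma 8 might reduce it. We have also made no attempt to minimise the logarithmic factors.

Our upper bounds concern the length of the curve and do not supply a faster algorithm. It would be of interest to construct the curve for perturbed weights in nearly quadratic expected time.

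Finally, the examples place the population at carefully chosen positions outside the feasible region. We do not know the correct exponent when the positions are perturbed as well as the weights.
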